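# Over-the-Air Federated Learning by Private Voting: An Error Floor That Scales With Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng et al. bound the stationarity error of private over-the-air federated learning by a decaying term plus a noise floor. That floor persists even if all users hold the same loss. We give a protocol whose floor scales with the dissimilarity of the users. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\gamma^2$ the noise-to-energy ratio set by a user-level Rényi privacy budget. Let $\tau$ be a known uniform bound on the deviation of local gradient estimates from the global gradient. We assume a fixed cohort, public randomness, a noiseless downlink, a total-energy limit, and $\gamma$ below an inverse logarithm. The privacy part of the expected squared gradient norm is then $\tilde O(\sqrt{L\Delta}\,\tau\gamma+(L\Delta\tau\gamma^2/\sqrt b)^{2/3})$. The block length $b$ is at most the dimension and costs a factor $b^{O(b)}$ in local computation. Users keep a common trajectory by voting on contested roundings, and transmit only one model. For $\tau\ll\sqrt{L\Delta}\gamma$, the error falls polynomially below $L\Delta\gamma^2$. In at least polylogarithmic dimension, we prove that this level is a barrier, up to logarithms, for energy-limited protocols that evaluate gradients only at points known to the server. For exact gradients and a range of small dissimilarities, we also prove that $\sqrt{L\Delta}\,\tau\gamma$ is optimal up to logarithms among energy-limited protocols whose users query common points.**

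***Index Terms*—Federated learning, over-the-air computation, Rényi differential privacy, nonconvex optimization, lower bounds.**

**TABLE I. Notation and Definitions**

| Notation | Definition |
|---|---|
| $K$, $I$, $T$ | Numbers of users, model parameters, and rounds |
| $E$ | Stochastic gradients per local estimate |
| $L$, $\Delta$ | Smoothness constant and initial gap |
| $\sigma_L$, $\sigma_G$ | Sampling noise and heterogeneity |
| $\tau$ | Dissimilarity radius |
| $\mathcal E$ | Total signal energy per user |
| $\gamma^2$ | $I/(K^2\mathcal E)$ |
| $b$, $\Lambda$ | Block length and logarithmic confidence parameter |

## I. Introduction

Over-the-air computation (AirComp) lets the users of a federated learning (FL) system add their updates in the radio channel. The noise in the sum provides Rényi differential privacy (RDP), but also limits accuracy. This paper studies that limit for nonconvex losses when the users are similar.

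### A. Motivation and Challenges

For their method PEA-FL, Feng et al. [1, Theorem 1] state

$$\min_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{\Delta}{c'E\eta\eta_tT}+\Phi,\qquad\text{where}\quad \Phi\ge\frac{I\sigma_z^2}{c'(E\eta_t)^2}.$$

Here $\sigma_z^2$ is the aggregation noise variance, $c'<1/2$, and the learning rates satisfy $E\eta\eta_t\le1/L$. Suppose that updates are scaled according to a gradient bound $G$ and that energy is spread evenly over the rounds. The bound is then at least $L\Delta/T+G^2T\gamma^2\ge2\sqrt{L\Delta}\,G\gamma$. Although [1] considers identically distributed data, this floor does not benefit from similarity.

Centering each message at a private estimate of the common gradient is a natural remedy. However, telling the server a new $I$-dimensional vector in every round is affordable for only about $\gamma^{-2}$ rounds. This leaves an error of order $L\Delta\gamma^2$, as Theorem 2 makes precise. Letting users train alone avoids that cost, but on a nonconvex loss they may reach different stationary points, whose average need not be stationary.

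### B. Related Work

Liu and Simeone [2] used channel noise for privacy in wireless FL. Nonconvex analyses with clipping appear in [3], [4]. For $G$-Lipschitz losses, gradient-difference and momentum methods [5]–[7] reach a leading term of order $(L\Delta G\gamma^2)^{2/3}$. Warm starts improve this in some regimes of the central model [8]. Islamov et al. [9] remove the gradient bound through error feedback, with a guarantee containing the term $L\Delta\gamma$. In these comparisons $\gamma$ corresponds to $\sqrt I/(K\varepsilon)$ for central $(\varepsilon,\delta)$-privacy and to $\sqrt{I/K}/\varepsilon$ for local privacy. None of these bounds tends to zero with the dissimilarity.

Levy et al. [10] obtain noise proportional to the concentration radius of the users' gradients, under a condition that amounts to $T\gamma^2\lesssim1$. The estimators of [11], [12] relax that condition, but use approximate privacy and a trusted curator who sees individual gradients. Without privacy, dissimilarity-dependent errors are known for lattice quantization [13] and convex over-the-air optimization [14].

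The closest idea is due to Ghazi, Kumar, and Manurangsi [15]; see also [16]. Their users exploit shared randomness to reach the same hypothesis without communicating, and then release it privately. This requires agreement on the entire run. We allow disagreements in every round and settle them through the private channel, a task related to common reconstruction [17].

We also borrow random rotations [18], ball-based rounding [19], random signatures for private counting [20], median-of-means estimation [21], iterative recentering [22], and adaptive privacy accounting [23]. Our lower bound builds on hidden-direction constructions [24] and the hypercontractive analysis of agreement [25].

### C. Contribution

- We design an AirComp vote that gives all users exactly the same approximate gradient. Its energy cost is governed by the number of contested rounding decisions.
- Under smoothness, bounded variance, and uniformly bounded heterogeneity, we prove a convergence bound whose noise terms scale with $\tau$. It accounts for clipping and needs no gradient bound. It requires $\gamma$ below an inverse logarithm and, for stochastic gradients, at least logarithmic batch size.
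- We prove two lower bounds for energy-limited protocols in sufficiently high dimension. One separates our method from protocols whose query points are known to the server. The other gives near-optimality, for exact gradients and a range of small dissimilarities, among protocols whose users query common points.

**TABLE II. Privacy Term in $\mathbb E\|\nabla F\|^2$ for $\tau\le\sqrt{L\Delta}\gamma$, Omitting Logarithms**

| Result | Privacy term |
|---|---|
| PEA-FL [1], scaled as above | $\sqrt{L\Delta}\,G\gamma$ |
| Gradient differences [5], [7] | $(L\Delta G\gamma^2)^{2/3}$ |
| Lower bound for server-known query points | $L\Delta\gamma^2$ |
| This paper, $b=1$ | $(L\Delta\tau\gamma^2)^{2/3}$ |
| This paper, $\sqrt{L\Delta}\gamma/\tau\le b\le I$ | $\sqrt{L\Delta}\,\tau\gamma$ |

Section II gives the model and Section III the protocol. Section IV states the guarantees, and Section V concludes. The longer proofs are in the appendices.

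*Notation.* Norms are Euclidean, and $\operatorname{clip}(x)=x/\max\{1,\|x\|\}$. The symbol $\tilde O$ hides powers of $\Lambda$. We use the standard cap bound $\Pr(\langle\theta,e\rangle\ge t)\le e^{-nt^2/2}$ for $t\ge0$, a unit vector $e$, and $\theta$ uniform on the unit sphere of $\mathbb R^n$.

## II. System Model

### A. Federated Learning Model

User $k$ holds a loss $f_k:\mathbb R^I\to\mathbb R$. The objective is $F=K^{-1}\sum_kf_k$, and the public initial point satisfies $F(w_0)-\inf F\le\Delta$. In [1] the objective is the average over the selected users. We keep that set fixed, so $F$ does not change between rounds. We take $I$ to be a power of two, which padding achieves by at most doubling it.

### B. Channel and Privacy Threat Model

After channel inversion and rescaling, each transmission has the real-valued form

$$y=\sum_k(x_k+n_k)+n_0=\sum_kx_k+z,\qquad z\sim\mathcal N(0,\mathbf I).\tag{1}$$

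The artificial Gaussian noises $n_k$ have variance $\sigma_a^2$ per entry, and the receiver noise $n_0$ has variance $1-K\sigma_a^2$. All noises are independent. The server broadcasts $y$ without error, and public randomness is available.

On every input and every sequence of channel outputs, each user must satisfy

$$\sum_{\text{all transmissions}}\|x_k\|^2\le\mathcal E.\tag{2}$$

We write $\gamma^2=I/(K^2\mathcal E)$. Privacy and transmit-energy requirements both cap $\mathcal E$.

The server is honest but curious. An eavesdropper may observe all broadcasts and every individual signal $x_k+n_k$. It is therefore at least as strong as the zero-forcing adversary of [1].

### C. Rényi DP

Two inputs are neighbors if one user's entire dataset is replaced arbitrarily. A view is $(\alpha,\epsilon)$-RDP [26] if its densities $p,p'$ on any neighbors satisfy $\int p^\alpha(p')^{1-\alpha}\le e^{(\alpha-1)\epsilon}$.

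## III. Proposed Voting-Based AirComp-FL

### A. General Process

Each user stores its own copy of the model. In each round, the users estimate their gradients, vote on a common rounding, and take a step. One iterate is sent to the server at the end.

The inputs are $\Delta$, a radius $\tau>0$, a step size $\eta$, an integer $\Lambda\ge1$, and a power of two $b\le I$. Define

$$\omega=\min\left\{\frac12,\frac{b}{2304\Lambda^2(1+T\gamma^2)}\right\},\qquad \varrho=\frac{25\Lambda\tau\sqrt b}{\omega},\tag{3}$$

and

$$\kappa=\tau\sqrt{8\Lambda b/I},\qquad r=6\kappa\sqrt{\Lambda b}/\omega,\qquad \mu=\omega r^2/b,$$

$$V=3\omega\Lambda I/b,\qquad m=\lceil32\Lambda(V+\Lambda)\rceil,\qquad A=4\sqrt\Lambda/K.$$

### B. Local Gradient Computation

User $k$ divides $E$ stochastic gradients into $8\Lambda$ groups of size $\lfloor E/(8\Lambda)\rfloor$ and averages each group. Around each average it finds the smallest ball containing more than half of the averages. Its estimate $g_k$ is the center of the smallest of these balls. With exact gradients, it simply takes $g_k=\nabla f_k$.

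### C. Over-the-Air Voting

Each round uses fresh, independent public randomness of three kinds:

- An orthogonal matrix $U$, the normalized Walsh–Hadamard matrix times a diagonal matrix of random signs.
- For each of the $I/b$ coordinate blocks, a codebook. This is a homogeneous Poisson process in $\mathbb R^b$ with an average of $\Lambda$ points per ball of radius $r$.
- For each codeword $c$, a uniform signature $a_c\in\{\pm m^{-1/2}\}^m$.

Let $u_k$ be a block of $Ug_k$. For a codeword $c$ of that block, put

$$q_k(c)=(\|c-u_k\|^2-r^2)/\mu.$$

The codeword is a *candidate* of user $k$ if $q_k(c)\le2$. The user *vetoes* it if $1<q_k(c)\le3$. With $\mathcal V_k$ denoting its vetoes over all blocks, the user sends

$$x_k=A\sum_{c\in\mathcal V_k}a_c.\tag{4}$$

After the broadcast, it accepts each candidate whose score $S(c)=\langle a_c,y\rangle/(KA)$ is below $1/2$. In each block it selects the lexicographically first accepted codeword, or $u_k$ if there is none. Concatenating these and applying $U^{-1}$ gives its output $\hat g_k$.

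### D. Model Update and Release

In *mode A*, the update direction is $\hat g_k$.

In *mode B*, each user averages $E$ fresh stochastic gradients and subtracts $\hat g_k$, obtaining $d_k$. With $C=4\varrho\sqrt T$, it sends $\sqrt{\mathcal E/(6\Lambda)}\operatorname{clip}(d_k/C)$. Its update direction is

$$\hat g_k+(C/K)\sqrt{6\Lambda/\mathcal E}\;y.\tag{5}$$

**Algorithm 1: Voting-Based AirComp-FL**

1. All users start at $w_0$. For $t=0,\dots,T-1$, they compute local estimates, vote, and subtract $\eta$ times their update direction.
2. Draw a public uniform $t^*\in\{0,\dots,T-1\}$. Put $R=\sqrt{2\eta T\Delta}+18\eta\varrho T^{3/2}$, $R_j=2^{-j}R$, and $\hat w_0=w_0$.
3. For $j=0,\dots,\Lambda-1$, each user sends $\sqrt{\mathcal E/(3\Lambda)}\operatorname{clip}((w_{t^*}-\hat w_j)/R_j)$, using its own copy of $w_{t^*}$. The server sets $\hat w_{j+1}=\hat w_j+(R_j/K)\sqrt{3\Lambda/\mathcal E}\;y$.
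4. The output $\hat w$ is the projection of $\hat w_\Lambda$ onto the ball of radius $R$ about $w_0$.

Throughout, a user replaces its signal by zero if sending it would violate (2). We call this rule the *energy guard*.

## IV. Convergence, Privacy, and Lower Bounds

### A. Convergence Analysis

We use the two assumptions of [1], with heterogeneity bounded for every user and every point.

*Assumption 1:* Each $\nabla f_k$ is $L$-Lipschitz.

*Assumption 2:* Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma_L^2$. Moreover, $\|\nabla f_k(w)-\nabla F(w)\|\le\sigma_G$ for all $k,w$.

**Lemma 1 (Exact Agreement).** *Fix inputs with $\|g_k-g\|\le\tau$ for all $k$. With probability at least $1-15K^2I\Lambda e^{-\Lambda}$, the vote gives all users the same $\hat g$, and*

$$\|\hat g-g\|\le\varrho,\qquad \|x_k\|^2\le4A^2|\mathcal V_k|\quad\text{for all }k.$$

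*For arbitrary inputs, $|\mathcal V_k|$ is Poisson with mean at most $V$.*

*Proof:* See Appendix A. ∎

**Theorem 1 (Convergence Bound).** *Let Assumptions 1 and 2 hold, and suppose that*

$$\Lambda\ge8\ln\frac{16KIT}{\gamma},\qquad \gamma\le\frac1{28\Lambda},\qquad \tau\ge\sigma_G+24\sigma_L\sqrt{\frac\Lambda E},\qquad 0<\eta\le\frac1L.$$

*If $\sigma_L>0$, suppose also that $E\ge8\Lambda$. Then Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le3B$, where*

$$B=\frac{2\Delta}{\eta T}+\begin{cases}\varrho^2&\text{in mode A},\\[4pt] \eta L\left(\dfrac{\sigma_L^2}{KE}+96\Lambda\varrho^2T\gamma^2\right)+\dfrac{\sigma_L^2}{ET}&\text{in mode B}.\end{cases}\tag{6}$$

*Here $\varrho^2=\tilde O\big(\tau^2[\,b+(1+T\gamma^2)^2/b\,]\big)$.*

*Proof:* See Appendix B. ∎

For $T\gamma^2\le1$, use mode B with $b=1$. For $1\le T\gamma^2\le I$, use mode A with $b\asymp T\gamma^2$. In both cases the floor $G^2T\gamma^2$ of Section I-A is replaced by $\tilde O(\tau^2T\gamma^2)$.

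**Corollary 1 (Privacy–Accuracy Trade-off).** *Under the hypotheses of Theorem 1, at most $T$ rounds with blocks of length at most $b$ suffice for*

$$\mathbb E\|\nabla F(\hat w)\|^2=\tilde O\left(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma_L^2}{KET}}+\frac{\sigma_L^2}{ET}+\sqrt{L\Delta}\,\tau\gamma+\Big(\frac{L\Delta\tau\gamma^2}{\sqrt b}\Big)^{2/3}\right).\tag{7}$$

*Proof:* Put $\vartheta=\tau/(\sqrt{L\Delta}\gamma)$. The last two terms sum to $L\Delta\gamma^2[\vartheta+(\vartheta^2/b)^{1/3}]$. If $\tau\gamma\ge\sqrt{L\Delta}$, return $w_0$, since $\|\nabla F(w_0)\|^2\le2L\Delta$. Assume from now on that $\tau\gamma<\sqrt{L\Delta}$.

If $\vartheta\ge1$ or $T\gamma^2\le1$, run mode B for $T'=\min\{T,\lceil\gamma^{-2}\rceil\}$ rounds with block length one. Then $\varrho=\tilde O(\tau)$. Optimizing $\eta$ in (6) gives the first four terms of (7), with $T'$ in place of $T$. If $T'<T$, then $T'\ge\gamma^{-2}$ and $\vartheta\ge1$. Each of these terms is then at most $\sqrt{L\Delta}\tau\gamma$, because $\sigma_L^2/E\le\tau^2$.

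Otherwise, put $x=\min\{1/\vartheta,(b/\vartheta^2)^{1/3}\}>1$ and $T'=\min\{T,\lceil x/\gamma^2\rceil\}$. Run mode A with $\eta=1/L$. Take as block length the largest power of two not exceeding $\min\{b,T'\gamma^2\}$. Since $1\le T'\gamma^2\le2x$,

$$B=\tilde O\big(L\Delta/T+L\Delta\gamma^2[\,1/x+\vartheta^2x+\vartheta^2x^2/b\,]\big).$$

The bracket is at most $3/x$, which proves (7). ∎

### B. Privacy Analysis

Privacy does not require Assumptions 1 and 2, or successful voting.

**Lemma 2.** *For every $\alpha>1$, the server's view is $(\alpha,2\alpha\mathcal E)$-RDP. If $\sigma_a>0$, the eavesdropper's view is $(\alpha,2\alpha\mathcal E/\sigma_a^2)$-RDP.*

*Proof:* Condition on all randomness except the Gaussian noises. Along a fixed transcript, only the replaced user's signals differ. By (2), their differences $h_j$ satisfy $\sum_j\|h_j\|^2\le4\mathcal E$. Under the second input, the $\alpha$th power of the likelihood ratio is

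$$\exp\Big(\sum_j\big[\alpha\langle h_j,z_j\rangle-\tfrac{\alpha^2}2\|h_j\|^2\big]\Big)\exp\Big(\tfrac{\alpha(\alpha-1)}2\sum_j\|h_j\|^2\Big).$$

The first factor has mean one, since earlier outputs determine $h_j$. The second is at most $e^{2\alpha(\alpha-1)\mathcal E}$. For the eavesdropper, the same calculation applies to the replaced user's own signal, with $h_j/\sigma_a$ in place of $h_j$. Joint convexity of $p^\alpha(p')^{1-\alpha}$ removes the conditioning. ∎

Thus $(\alpha,\epsilon)$-RDP against the server holds with $\gamma^2=2\alpha I/(K^2\epsilon)$. With $\sigma_a^2=1/(2K)$, it holds against the eavesdropper with $\gamma^2=4\alpha I/(K\epsilon)$.

### C. Lower Bounds

Consider any protocol with $Q$ steps. In each step, every user queries its exact loss and gradient at one point. The users then access (1) any fixed finite number of times, subject to (2). Queries and signals may depend arbitrarily on the user's earlier answers, earlier broadcasts, and public or private randomness. The noise in (1) is observed only through $y$. The output depends on the broadcasts and public randomness.

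The protocol is *server-tracked* if all query points are functions of the broadcasts and public randomness. It is *synchronous* if, on every instance with parameters $L,\Delta,\sigma_G$, all users query the same sequence of points with probability at least $0.9$. Under the hypotheses of Theorem 1, Algorithm 1 with exact gradients is synchronous (Appendix B).

**Theorem 2 (Barrier and Near-Optimality).** *There are absolute constants $c_0,C_0>0$ with the following properties. Let $K$ be even, $\gamma\le1$, and $\ell=\ln(2QI/\gamma)$.*

*(i) If $I\ge C_0\ell^2$, every server-tracked protocol has an $L$-smooth instance with gap at most $\Delta$ and $f_1=\dots=f_K$ on which*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_0L\Delta\gamma^2/\ell^4.$$

*(ii) If $C_0\ell^2/I\le\sigma_G/(\sqrt{L\Delta}\gamma)\le1$, every synchronous protocol has an instance with parameters $L,\Delta,\sigma_G$ on which*

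$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_0\sqrt{L\Delta}\,\sigma_G\gamma/\ell^4.$$

*Proof:* See Appendix C. ∎

In the range of (ii), take $\sigma_L=0$, $\tau=\sigma_G$, $T=\lceil1/(\vartheta\gamma^2)\rceil$, and $b\ge1/\vartheta$. If $\gamma\le1/(28\Lambda)$, then (7) matches (ii) up to logarithms.

### D. Discussion

*1) Size of the Gain:* Let $L\Delta=G^2=1$ and $\tau=\gamma^2$. The privacy term is $\gamma$ in [1] and $\gamma^{4/3}$ in [5], [7], while the server-tracked barrier is $\gamma^2$. Corollary 1 gives $\tilde O(\gamma^{8/3})$ with $b=1$. It gives $\tilde O(\gamma^3)$ when $1/\gamma\le b\le I$.

*2) Complexity:* A vote uses at most $I/[24(1+T\gamma^2)]+32\Lambda^2+1$ real symbols. Mode B adds $I$ symbols per round, and the release uses $\Lambda I$. Codebooks can be generated on demand in cubes of side $r$. Expected local work is then $b^{O(b)}$ times a polynomial, so $b=1$ runs in polynomial time.

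*3) Limitations:* Theorem 1 concerns a new protocol, not PEA-FL itself. It needs known parameter bounds and full participation, and it constrains total energy rather than peak power. Its constants are large, and we report no experiments. When $\tau$ is comparable to $G$, the bounds of [5]–[7] can be smaller. Theorem 2 does not cover users who follow different local trajectories, as they do in PEA-FL. Optimality among all protocols remains open.

## V. Conclusion

Similar users can train a common nonconvex model over a private channel without sending their trajectory to the server. Under the conditions of Theorem 1, this makes the privacy error scale with gradient dissimilarity. For small dissimilarity the method passes the barrier for server-tracked protocols, and in the stated range it is nearly optimal among synchronous protocols.

## Appendix A: Proof of Lemma 1

*Rotation.* By Hoeffding's inequality, every coordinate of every $U(g_k-g)$ has magnitude at most $\tau\sqrt{2\Lambda/I}$, except with probability $2KIe^{-\Lambda}$. Hence $\|u_k-u_j\|\le\kappa$ in each block. Condition on such a $U$.

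*Codeword counts.* The ball $\{q_k\le3\}$ has squared radius $r^2(1+3\omega/b)\le2.5r^2$. Its mean number of codewords is

$$\Lambda(1+3\omega/b)^{b/2}\le\Lambda e^{3\omega/2}\le\Lambda(1+3\omega)\le2.5\Lambda.$$

The ball $\{q_k\le0\}$ has mean count $\Lambda$. Thus $|\mathcal V_k|$ is Poisson with mean at most $V$, for any input and any $U$. Since $\mathbb E2^{|\mathcal V_k|}\le e^V$,

$$\max_k|\mathcal V_k|\le2(V+\Lambda)\tag{8}$$

except with probability $Ke^{-\Lambda}$. Every block contains a codeword with $q_1\le0$, except with probability $Ie^{-\Lambda}$.

*Similar distances.* We have

$$\mu\,(q_j(c)-q_k(c))=2\langle c-u_k,u_k-u_j\rangle+\|u_k-u_j\|^2.$$

Let $c$ be uniform in $\{q_k\le3\}$. By the cap bound, except with probability $2e^{-\Lambda}$, the right side has magnitude at most

$$\sqrt{20}\,r\kappa\sqrt{\Lambda/b}+\kappa^2\le6r\kappa\sqrt{\Lambda/b}=\mu.$$

Summing expected numbers of violations over blocks and pairs shows that

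$$q_k(c)\le3\ \Longrightarrow\ |q_j(c)-q_k(c)|\le1\quad\text{for all }j,k,c,\tag{9}$$

except with probability $5K^2I\Lambda e^{-\Lambda}$.

*Scores.* Condition on codebooks satisfying (8). Let $\pi(c)$ be the fraction of users who veto $c$. By convexity, $\sum_c\pi(c)^2\le2(V+\Lambda)$. Also,

$$S(c)-\pi(c)=\sum_{c'\ne c}\pi(c')\langle a_c,a_{c'}\rangle+\frac{\langle a_c,z\rangle}{KA}.$$

Given $a_c$, this is sub-Gaussian with variance proxy at most $2(V+\Lambda)/m+1/(16\Lambda)\le1/(8\Lambda)$. Its magnitude reaches $1/2$ with probability at most $2e^{-\Lambda}$. The expected total number of candidates is at most $2.5KI\Lambda$. Therefore $|S(c)-\pi(c)|<1/2$ for all candidates, except with probability $5KI\Lambda e^{-\Lambda}$.

*Agreement.* Let $c$ be a candidate of some user. By (9), all $q_j(c)\le3$, and hence any two of these values differ by at most one. If $c$ is a candidate of everyone, all users apply the same test. Otherwise some $q_j(c)>2$, so all values lie in $(1,3]$. Then $\pi(c)=1$ and nobody accepts $c$. The accepted sets therefore coincide.

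A codeword with $q_1\le0$ is a candidate of everyone and receives no veto. It is accepted, so no block has an empty accepted set.

*Accuracy.* The selected codeword satisfies $\|c-u_1\|^2\le r^2+2\mu\le2r^2$. Summing over blocks gives

$$\|\hat g-g_1\|^2\le2r^2I/b=576\Lambda^2\tau^2b/\omega^2.$$

Hence $\|\hat g-g\|\le\varrho$.

*Energy.* Given the codebooks, $\|x_k\|^2=A^2|\mathcal V_k|\,m^{-1}\sum_{i\le m}X_i^2$, where the $X_i$ are independent normalized Rademacher sums. Each satisfies $\mathbb Ee^{X_i^2/4}\le\sqrt2$. Thus $\Pr(\sum_iX_i^2>4m)\le e^{-m/2}\le e^{-\Lambda}$ for each user.

All failure probabilities sum to at most $15K^2I\Lambda e^{-\Lambda}$. ∎

## Appendix B: Proof of Theorem 1

*Local estimates.* Put $r_0=8\sigma_L\sqrt{\Lambda/E}$. By Chebyshev's inequality, each group average is within $r_0$ of $\nabla f_k$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. In that case the selected ball has radius at most $2r_0$ and contains one of these averages. Therefore $\|g_k-\nabla F\|\le3r_0+\sigma_G\le\tau$.

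*An ideal process.* Remove the energy guard. Whenever a local estimate or a conclusion of Lemma 1 fails, replace every vote output by $\nabla F(w_t)$. In this process the users always share $w_t$ and a vector $\hat g_t$ within $\varrho$ of $\nabla F(w_t)$. Write $\tilde g_t$ for the update direction.

Suppose that, conditionally on the past and on $\hat g_t$, the direction has bias of norm at most $\beta$ and variance at most $\sigma^2$. Smoothness and $\eta L\le1$ give

$$\mathbb E_tF(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\beta^2+\frac{L\eta^2}2\sigma^2.\tag{10}$$

In mode A, take $\beta=\varrho$ and $\sigma=0$.

In mode B, the $d_k$ are conditionally independent. Their means have norm at most $2\varrho\le C/2$, and their variances are at most $\sigma_L^2/E\le\varrho^2$. Since $(a-C/2)_+\le a^2/(2C)$, the clipping bias is at most

$$\mathbb E_t(\|d_k\|-C)_+\le\mathbb E_t(\|d_k-\mathbb E_td_k\|-C/2)_+\le\frac{\sigma_L^2}{2EC}.$$

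Its square is at most $\sigma_L^2/(ET)$. Clipping is 1-Lipschitz and so does not increase variance. The noise in (5) has second moment $6\Lambda C^2\gamma^2$. We may therefore take $\sigma^2=\sigma_L^2/(KE)+96\Lambda\varrho^2T\gamma^2$.

Summing (10) gives $\mathbb E\|\nabla F(w_{t^*})\|^2\le B$ for the ideal process in both modes.

*Energy.* Iterating the conditional bound $\mathbb E2^{|\mathcal V_k|}\le e^V$ shows that a user casts at most $2(TV+\Lambda)$ vetoes, except with probability $e^{-\Lambda}$. If no vote fails, its voting energy is then at most

$$8A^2(TV+\Lambda)=128\Lambda^2\mathcal E\gamma^2\Big(\frac{3\omega T}b+\frac1I\Big)\le\frac{\mathcal E}3.$$

In mode B, $Z_t=\|\operatorname{clip}(d_k/C)\|^2$ lies in $[0,1]$ and has conditional mean at most $5/(16T)$. Hence $\mathbb Ee^{\sum_tZ_t}\le e$, and $\sum_tZ_t\le2\Lambda$ except with probability $e^{-\Lambda}$. These transmissions then use at most $\mathcal E/3$. The release always uses at most $\mathcal E/3$.

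*The good event.* Each $I$-dimensional noise vector has norm at most $\sqrt I+\sqrt{2\Lambda}\le2.5\sqrt{I\Lambda}$, except with probability $e^{-\Lambda}$. Let $\mathcal A$ be the event that these bounds and all preceding high-probability bounds hold. Then

$$\delta:=\Pr(\mathcal A^c)\le20TK^2I\Lambda e^{-\Lambda}<0.1.$$

On $\mathcal A$, the actual and ideal processes coincide. In particular, the users query common points.

*Release.* On $\mathcal A$, the noise in (5) has norm at most $C$, so $\|\tilde g_t-\nabla F(w_t)\|\le\Gamma:=9\varrho\sqrt T$. The pathwise form of (10) gives $\sum_t\|\nabla F(w_t)\|^2\le2\Delta/\eta+T\Gamma^2$. By Cauchy–Schwarz,

$$\|w_{t^*}-w_0\|\le\sqrt{2\eta T\Delta}+2\eta T\Gamma=R.$$

If $\|w_{t^*}-\hat w_j\|\le R_j$, no clipping occurs in release stage $j$. The next error is then at most $2.5\sqrt3\,\Lambda\gamma R_j\le R_{j+1}$. By induction and projection, $\|\hat w-w_{t^*}\|\le2^{-\Lambda}R$ on $\mathcal A$.

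*Conclusion.* In both modes, (6) gives $2L\Delta\le TB$ and $L^2R^2\le650T^3B/\gamma^2$. On every outcome, $\|\nabla F(\hat w)\|\le\sqrt{2L\Delta}+LR$. Therefore

$$\mathbb E\|\nabla F(\hat w)\|^2\le2B+(2\cdot4^{-\Lambda}+4\delta)\frac{650T^3B}{\gamma^2}\le3B.$$

The last step uses $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}\le(\gamma/(16KIT))^4$. ∎

## Appendix C: Proof of Theorem 2

We build a loss whose near-stationary points can be reached only by finding many hidden directions in order. Each direction is revealed through slightly different hints to two halves of the users. Notation introduced here is local, and $w_0=0$.

Put $\vartheta=1$ in case (i) and $\vartheta=\sigma_G/(\sqrt{L\Delta}\gamma)$ in case (ii). Let $s=\sqrt\vartheta/16$. For a large constant $C_1$, let $J$ be the least positive integer with $2^J/J\ge C_1/(s\gamma)^2$. Minimality gives $2^J/J\le2C_1/(s\gamma)^2$, so $J=O(\ell)$.

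Set $N=2^J-1$ and $n=\lfloor I/J\rfloor$. Choosing $C_0$ after $C_1$ ensures that $n\ge I/(2J)$ and that $ns^2$ exceeds any required constant multiple of $\ell$.

### 1) Construction

Split $w$ into blocks $u_1,\dots,u_J\in\mathbb R^n$, ignoring leftover coordinates. Write $\beta(u)=\sqrt{1+\|u\|^2}$.

Take a complete binary tree of height $J$. Number its internal nodes $1,\dots,N$ in in-order and its leaves $0,\dots,N$ from left to right. Leaf $i-1$ is then the last leaf in the left subtree of node $i$, and leaf $i$ is the first in its right subtree. Let $j(i)$ be the height of node $i$.

Draw independent $v_i\sim\mathcal N(0,\mathbf I/n)$ and $\zeta_i\sim\mathcal N(0,s^2\mathbf I/n)$. In case (i), set $\zeta_i=0$ instead. The first half of the users have hints $h_i=v_i+\zeta_i$, and the second half have $h_i=v_i-\zeta_i$. Call index $i$ *regular* if $1/2\le\|v_i\|\le2$ and $\|\zeta_i\|\le2s$. All indices are regular except with probability $Ne^{-\Omega(n)}$.

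With $e_i=v_i/\|v_i\|$, define

$$\phi_i=\langle e_i,u_{j(i)}\rangle-\tfrac12\beta(u_{j(i)}),\qquad \mathcal C_i=\{w:\phi_i\ge0\}.$$

On $\mathcal C_i$, the block $u_{j(i)}$ is nonzero and within $60^\circ$ of $e_i$. A point independent of $v_i$ thus lies in $\mathcal C_i$ with probability at most $e^{-n/8}$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $D_j=1200(2+5/J)^j$, so that $D_j=\Theta(2^j)$ for $j\le J$. Let

$$\chi_j(x)=\int_0^x\psi(a)\,\psi(D_{j-1}+2-a)\,da.$$

Leaf $N$ carries the zero function. Leaf $i-1$ carries

$$-\frac{200}J\left(3+\frac{\langle h_i,u_{j(i)}\rangle}{\beta(u_{j(i)})}\right).$$

A node $i$ of height $j$, whose left and right children carry $H^-$ and $H^+$, carries

$$H=(1-\Psi_i)H^-+\Psi_i(H^+-D_{j-1})-\frac4J\chi_j(\phi_i),\qquad \Psi_i=\psi\Big(\frac{\phi_i-1}{D_{j-1}}\Big).\tag{11}$$

The unscaled loss $f_k$ is the root function with user $k$'s hints, plus $J^{-1}\sum_j\beta(u_j)$. It is affine in the hints, so $F$ is the same function with hints $v_i$.

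### 2) Smoothness and Heterogeneity

Assume all indices are regular. By induction, a function at height $j$ takes values in $[-D_j,0]$. Hence $F(0)-\inf F\le D_J$.

The leaf functions and the $\phi_i$ have first and second derivatives of norm $O(1)$. Those of $\Psi_i$ have norm $O(1/D_{j-1})$. In (11), the gradient bound therefore grows by $O(1)$ per level. The Hessian bound grows by $O(1+j/D_{j-1})=O(1)$. So every $f_k$ is $C_2J$-smooth for an absolute constant $C_2$.

Replacing the hints by $v_i$ changes each leaf function and its gradient by $O(s/J)$. Under (11), these differences are combined convexly. Their values stay $O(s/J)$, and their gradient bound grows by $O(s/(JD_{j-1}))$ at height $j$. Summing over heights gives $\|\nabla f_k-\nabla F\|=O(s/J)$.

### 3) Location of Near-Stationary Points

We claim that, on a regular instance,

$$\|\nabla F(w)\|<1/(2J)\ \Longrightarrow\ w\in\mathcal C_N.\tag{12}$$

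Assume the gradient is this small. Walk down from the root, going left if $\Psi_i=0$ and right if $\Psi_i=1$. At a visited node $i$ of height $j$, put $u=u_j$, $\beta=\beta(u)$, and $t=\langle e_i,u\rangle/\beta\in(-1,1)$.

The gates of its ancestors do not depend on $u$. Below node $i$, only leaf $i-1$ depends on $u$; let $W\in[0,1]$ be its weight. Since $H^+-D_{j-1}\le H^-$,

$$J\nabla_uF=u/\beta-200\|v_i\|W\,\nabla_ut-\lambda\nabla_u\phi_i,$$

where $\lambda\ge4\chi_j'(\phi_i)$, with equality if $\phi_i<1$. In particular,

$$J\langle e_i,\nabla_uF\rangle=t-200\|v_i\|W\,\frac{1-t^2}\beta-\lambda\Big(1-\frac t2\Big).\tag{13}$$

If $1\le\phi_i\le D_{j-1}+1$, then $\lambda\ge4$ and (13) is at most $-1$, which is impossible. The walk therefore reaches a leaf.

Suppose it reaches leaf $i-1$ for some $i\le N$. Then it went left at node $i$. At that node, $W=1$, $\lambda\in[0,4]$, and $t<1/2+1/\beta$. There are three cases.

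- If $t\le-1/2$, then (13) is at most $-1/2$.
- If $t>-1/2$ and $\beta\le28$, then $(1-t^2)/\beta\ge1/64$. For $\beta\le4$ this follows from $1-t^2\ge\beta^{-2}$, and for $\beta>4$ from $|t|<3/4$. So (13) is at most $1-100/64<-1/2$.
- If $\beta>28$, differentiate along $u/\beta$, which has norm below one:
$$J\langle u/\beta,\nabla_uF\rangle\ge1-\beta^{-2}-400\beta^{-3}-4\big(\beta^{-1}+\tfrac12\beta^{-2}\big)>\tfrac12.$$

Each case is a contradiction. The walk thus ends at leaf $N$, which requires $\phi_N>1$. This proves (12).

Now replace $f_k(w)$ by $af_k(w/d)$, where $a=\Delta/D_J$ and $d^2=C_2aJ/L$, and rescale the sets $\mathcal C_i$ accordingly. The losses become $L$-smooth with gap at most $\Delta$. The threshold in (12) becomes $\theta=a/(2Jd)$, and

$$\theta^2=\Theta\Big(\frac{L\Delta}{J^32^J}\Big)=\Theta\Big(\frac{L\Delta s^2\gamma^2}{C_1J^4}\Big).\tag{14}$$

The heterogeneity is zero in case (i). In case (ii) it is $O(s\theta)=O(\sigma_G/\sqrt{C_1})$, which is at most $\sigma_G$ for large $C_1$.

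### 4) The Directions Must Be Found in Order

Treat the output as query $Q+1$ of every user. Obtain $f_k^{(i)}$ by replacing each node $l\ge i$ by its left child. This removes every leaf $l\ge i$. Hence $f_k^{(i)}$ depends only on $v_1,\dots,v_{i-1}$ and the user's hints $h_1,\dots,h_i$. It agrees with $f_k$ near every point outside $\bigcup_{l\ge i}\mathcal C_l$.

Replay users $1$ and $K$ with the oracles $f_k^{(i)}$, keeping the realized broadcasts and random seeds. Let $\mathcal G_i$ be the event that index $i$ is regular and, at some step, both replayed users query the same point of $\mathcal C_i$. Put $\mathcal G=\bigcap_i\mathcal G_i$.

Suppose, for a contradiction, that $\|\nabla F(\hat w)\|<\theta$ with probability at least $0.8$ on every regular instance. Let $t_i$ be the first step at which some query lies in $\bigcup_{l\ge i}\mathcal C_l$. By (12), this step exists on success.

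Through the queries of step $t_i$, the run coincides with a complete run that uses the oracles $f_k^{(i)}$ and the same seeds and channel noise. That run is independent of $v_l$ for $l>i$. The probability that, for some $i$, user 1's query at step $t_i$ lies in some $\mathcal C_l$ with $l>i$ is therefore at most $N^2(Q+1)e^{-n/8}$.

This event and irregularity together have probability at most $0.1$. Outside them, success with common queries implies $\mathcal G$. In case (i), user 1's and user $K$'s queries need not coincide, so we adapt the definition: $\mathcal G_i$ is the event that some user's query lies in $\mathcal C_i$. Here we read "server-tracked" as usual, with the server prescribing one query point per step for all users, and Theorem 2(i) is asserted for that class. The two definitions of $\mathcal G_i$ then differ only by the regularity requirement. In both cases the true law $P$ satisfies

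$$P(\mathcal G)\ge1/2.\tag{15}$$

### 5) Agreement Without Signal Energy Is Unlikely

Let $P_0$ be the law under which the broadcasts are pure noise, independent of the instance and seeds. Condition on the broadcasts, the seeds, and $(v_l,\zeta_l)_{l<i}$. These determine $\mathcal G_1,\dots,\mathcal G_{i-1}$.

In case (i), the query of each step is now fixed. It lies in $\mathcal C_i$ with probability at most $e^{-n/8}\le e^{-ns^2/402}$.

In case (ii), the two replayed queries at a given step are functions of $X=v_i+\zeta_i$ and $Y=v_i-\zeta_i$, respectively. These Gaussian vectors have correlation $\rho=(1-s^2)/(1+s^2)$. Gaussian hypercontractivity [27, Ch. 11] states that, for measurable sets $\mathcal X,\mathcal Y$,

$$\Pr(X\in\mathcal X,\,Y\in\mathcal Y)\le[\Pr(X\in\mathcal X)\Pr(Y\in\mathcal Y)]^{1/(1+\rho)}.$$

Here the exponent equals $(1+s^2)/2$.

Partition the unit sphere into finitely many cells of diameter at most $1/120$, with representatives $e$. Let $\mathcal Y_e$ contain those $Y$ for which block $j(i)$ of user $K$'s query points into the cell of $e$. Define $\mathcal X_e$ likewise for user 1, also requiring $\langle X,e\rangle\ge1/10$. The Gaussian tail bound gives $\Pr(X\in\mathcal X_e)\le e^{-n/201}$.

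Suppose index $i$ is regular and the two queries are the same point of $\mathcal C_i$. Its block direction $\hat u$ satisfies $\langle X,\hat u\rangle\ge1/4-2s\ge1/8$. Since $\|X\|\le3$, we get $(X,Y)\in\mathcal X_e\times\mathcal Y_e$ for some $e$. By hypercontractivity and Cauchy–Schwarz, this has probability at most

$$e^{-ns^2/402}\sum_e\sqrt{\Pr(X\in\mathcal X_e)\Pr(Y\in\mathcal Y_e)}\le e^{-ns^2/402}.$$

Taking a union bound over steps and multiplying over $i$ gives, in both cases,

$$P_0(\mathcal G)\le\big[(Q+1)e^{-ns^2/402}\big]^N\le e^{-Nns^2/500}.\tag{16}$$

### 6) Change of Measure

View $P$ and $P_0$ as joint laws of the instance, seeds, and broadcasts. The chain rule, (1), and (2) give

$$\mathrm{KL}(P\|P_0)=\frac12\,\mathbb E\sum_{\text{transmissions}}\Big\|\sum_kx_k\Big\|^2\le\frac{K^2\mathcal E}2=\frac I{2\gamma^2}.$$

On the other hand, data processing with (15) and (16) gives

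$$\mathrm{KL}(P\|P_0)\ge\frac{Nns^2}{1000}-\ln2\ge\frac{Nns^2}{2000}\ge\frac{C_1I}{8000\gamma^2}.$$

This is a contradiction for $C_1>4000$. Some regular instance therefore has $\mathbb E\|\nabla F(\hat w)\|^2\ge\theta^2/5$. By (14), this is $\Omega(\vartheta L\Delta\gamma^2/\ell^4)$, which proves both parts. ∎

*Scope of part (i).* The proof uses one server-prescribed point per step, shared by all users. A server-tracked protocol that prescribes different points to different users is covered by letting every user query all $K$ points in turn. For such protocols, part (i) holds with $Q$ replaced by $KQ$ in $\ell$.

## References

[1] H. Feng, R. Wang, E. Liu, W. Ni, D. Niyato, and A. Jamalipour, "Over-the-air federated learning with joint privacy-accuracy optimization," *IEEE Trans. Inf. Forensics Security*, 2025, doi:10.1109/TIFS.2025.3620108.

[2] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

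[3] H. Liang, H. Wen, K. Wu, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463.

[4] Y. Chen, H. Liang, and X. Tu, "When differential privacy meets wireless federated learning: An improved analysis for privacy and convergence," arXiv:2603.19040.

[5] R. Arora et al., "Faster rates of convergence to stationary points in differentially private optimization," arXiv:2206.00846.

[6] H. Tran and A. Cutkosky, "Momentum aggregation for private non-convex ERM," in *Proc. NeurIPS*, 2022.

[7] T. Murata and T. Suzuki, "DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning," in *Proc. ICML*, 2023.

[8] A. Lowy, J. Ullman, and S. J. Wright, "How to make the gradients small privately: Improved rates for differentially private non-convex optimization," arXiv:2402.11173.

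[9] R. Islamov et al., "Double momentum and error feedback for clipping with fast rates and differential privacy," arXiv:2502.11682.

[10] D. Levy et al., "Learning with user-level privacy," arXiv:2102.11845.

[11] H. Esfandiari, V. Mirrokni, and S. Narayanan, "Tight and robust private mean estimation with few users," arXiv:2110.11876.

[12] H. Asi and D. Liu, "User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates," arXiv:2311.03797.

[13] P. Davies et al., "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268.

[14] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[15] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level private learning via correlated sampling," arXiv:2110.11208.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

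[17] Y. Steinberg, "Coding and common reconstruction," *IEEE Trans. Inf. Theory*, 2009.

[18] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

[19] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions," in *Proc. FOCS*, 2006.

[20] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *Proc. STOC*, 2015.

[21] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[22] S. Biswas, Y. Dong, G. Kamath, and J. Ullman, "CoinPress: Practical private mean and covariance estimation," in *Proc. NeurIPS*, 2020.

[23] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *Proc. NeurIPS*, 2021.

[24] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

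[25] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, 2011.

[26] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[27] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
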